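# Resistive Network Optimal Power Flow: Limits of Asynchronous Local Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal power flow (OPF) problem in a resistive network with load over-satisfaction has a voltage subproblem that a totally asynchronous local iteration can solve. We prove a barrier to solving the full problem in this way on mesh networks. It applies to every time-invariant local algorithm with an exact equilibrium that depends semialgebraically on the data, whatever its nonlinearities and local memory. On a certain network with $N$ buses, if at most $\sqrt N/20$ real numbers are sent each way on each line, then delays amplify small errors by an unbounded factor on an open set of regular (possibly ill-conditioned) instances. If the algorithm is also smooth and its synchronous Jacobian has spectral radius below one, bounded periodic delays make it exponentially unstable there. The same holds below $c\sqrt{w/\Delta}$ numbers per line on every planar network of treewidth $w$ and maximum degree $\Delta$, if lines and buses may be out of service. In contrast, messages of constant size give local convergence on these instances under synchronous updates, and on all regular radial instances under arbitrary delays. The proof uses the Borsuk–Ulam Theorem.**

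## I. Introduction

The Optimal Power Flow (OPF) problem selects the bus voltages of a power network so that demand is met with the least loss. In a resistive network whose loads may be over-satisfied, it has an exact convex relaxation [1]–[3]. One would like the buses to solve it themselves, by exchanging a few numbers with their neighbors and never waiting for one another.

Tan, Cai and Lou [1] took a step in this direction. For fixed prices, and assuming that the voltage subproblem has a unique solution, they gave a voltage iteration that converges under total asynchronism [4]. Their prices are updated in a separate outer loop. Later asynchronous OPF methods bound the delays [8] or prescribe an order of updates [9]. This leaves the question of whether some local iteration with short messages can solve the whole problem under arbitrary delays.

The classical negative results concern particular iterations. Chazan and Miranker [5] characterized when a given linear iteration tolerates arbitrary delays. The authors in [6], [7] showed that disagreement about dual variables can defeat a primal-dual gradient method, and the algorithm in [7] accordingly assumes diagonal dominance and consistent dual values. Such results leave room for a better design with auxiliary variables, filters, curvature estimates or nonlinear messages.

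In this paper, we prove a lower bound that covers all these designs at once, within the class of Definition 1. Tolerance of delays forces the existence of a quadratic form, with few parameters, that separates two areas of the network. A topological argument shows that so few parameters cannot serve all instances.

Our approach builds on several earlier ideas. Counting real-valued messages goes back to mechanism design [10], where the additional cost of local stability has also been studied [11], and to distributed algebraic computation [12], [13]. Those bounds do not concern delays. The passage from robustness to a block-diagonal quadratic form is related to the scaling tests of robust control [14].

The contributions are as follows:

1) We prove an algorithm-independent Chazan–Miranker theorem. If two areas are coupled through $2r$ voltages, then robustness or linear stability under all delays requires, in the worst case, $8kK\ge r(r+1)$. Here $k$ is the largest packet size, and $K$ counts the numbers exchanged and the coupling voltages.
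2) We deduce lower bounds per line for a mesh network and for every planar network of large treewidth.
3) We show that the barrier needs both delays and meshes. Constant-size messages give local convergence on the hard instances without delays, and on regular radial instances with arbitrary delays.

## II. System Model and Problem Formulation

Consider a connected resistive network with $N$ buses, line conductances $g_{ij}>0$ and conductance matrix $G$, so that $(GV)_i=\sum_j g_{ij}(V_i-V_j)$. The loss minimization problem of [1] is

$$
\begin{array}{ll}
\text{minimize} & V^TGV\\
\text{subject to} & V_i(GV)_i\le \bar p_i,\quad \underline V_i\le V_i\le\overline V_i\quad\text{for all buses } i,\\
& g_{ij}(V_i-V_j)^2\le c_{ij}\quad\text{for all lines }(i,j).
\end{array}\tag{1}
$$

An instance is *regular* if its optimal solution $V^*$ is unique and satisfies linear independence of the active constraints, strict complementarity and the second-order sufficient condition.

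*Definition 1:* A *local algorithm* for a family of instances consists of the following.

- Each bus $i$ has a state $x_i$ of any finite dimension, one entry of which is its voltage estimate.
- Some entries of $x_i$ are sent over each incident line, grouped into one or more *packets*. The entries of a packet travel together. The *width* $\kappa\ge1$ is the largest number of entries sent over a line in one direction.
- Bus $i$ updates by a time-invariant map $F_i$ of its state, the packets it reads, and the data of its own bus and incident lines. The maps are arbitrary and may be designed for the given topology.
- Each instance has an *equilibrium* $x^*$, which is fixed by all updates and has voltage estimates $V^*$. The map from the data to $x^*$ is semialgebraic.

Suppose the maps $F_i$ are built from arithmetic, roots, comparisons and solutions of polynomial optimization problems. Then the set of equilibria is semialgebraic, so a semialgebraic selection exists as soon as every instance has an equilibrium.

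*Assumption 1 (Total asynchronism [4]):* A *schedule* specifies which buses update at each time $t$, and the time $\tau\le t$ at which each packet they read was produced. Every bus updates infinitely often, and $\tau\to\infty$ as $t\to\infty$. A bus always knows its own current state.

We consider two ways of tolerating delays. Both are local, and neither asks for global convergence.

*Definition 2:* At a given instance, a local algorithm is

- *robust* if there are $C,\delta_0>0$ with the following property. For every schedule and $\delta\le\delta_0$, if the run starts at $x^*$ and each packet read and each updated state is altered by at most $\delta$ in norm, then the voltage estimates stay within $C\delta$ of $V^*$;
- *linearly stable* if the maps $F_i$ are $C^1$ near $x^*$, the Jacobian of the synchronous iteration has spectral radius below one, and the linearized iteration has no exponentially growing solution under any periodic schedule with bounded delays.

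A local contraction in a weighted maximum norm, the standard sufficient condition in [4], is robust.

## III. Two-Area Networks

In this section, we construct the hard instances. A *two-area network* consists of $2r$ generator buses, called *hubs*, and two connected areas $A$ and $B$. Every hub is joined to both areas, and the areas have no other electrical connection. Each area has $r$ load buses, and its other buses are *passive*.

Hold the hubs at voltages $1+\xi$, with $\xi\in\mathbb R^{2r}$. Hold the loads at voltage $1$, and let the passive buses inject nothing. The currents delivered to the loads of an area are then $T\xi$, where $T\in\mathbb R^{r\times 2r}$ is its *transfer matrix*.

We require that, by varying some of its conductances continuously and semialgebraically, each area can realize every matrix in a common open set of positive matrices. Choose $T_0$ of rank $r$ in this set, and an invertible matrix $R$ whose last $r$ rows are $T_0$. Both areas can then realize

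$$T(S)=[\,S\;\;I\,]\,R$$

for all $S$ in the closure of a small open ball $\mathcal S$ of symmetric $r\times r$ matrices centered at $0$.

*Example 1:* Give each area $2r$ passive buses. Join passive bus $c$ to hub $c$ with conductance $1$, and to each load $i$ of the area with conductance $g_{ic}$. Then

$$T_{ic}=\frac{g_{ic}}{1+\sum_j g_{jc}},\qquad g_{ic}=\frac{T_{ic}}{1-\sum_j T_{jc}}.$$

Every positive matrix with column sums below one is realized. This network has $N=8r$ buses.

Fix any $d\in(0,1/4)$. Set all lower voltage limits to $1-2d$, and the upper limits to $1$ at the loads and $1+2d$ elsewhere. Impose no line limits. Let $\bar p_i$ be zero at passive buses and a large constant at hubs.

The data of area $A$ are $a=(S_A,\alpha)$, meaning transfer matrix $T(S_A)$ and demands $\alpha\in\mathbb R^r$. The data of area $B$ are $b=(S_B,\beta)$. Write $\theta=(a,b)$.

*Lemma 1:* There is an open semialgebraic set $\Theta$ of regular instances whose projection on $(S_A,S_B)$ consists of all pairs in $\mathcal S\times\mathcal S$ with $S_A-S_B\succ0$. On $\Theta$, the optimal hub voltages $1+\xi$ are determined by

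$$T(S_A)\xi=\alpha,\qquad T(S_B)\xi=\beta. \tag{2}$$

*Proof:* The system (2) is nonsingular when $S_A-S_B\succ0$, so we may use $\xi$ as a parameter in place of $(\alpha,\beta)$. Put $\ell_i=-\bar p_i$ at the buses other than hubs. For $\xi>0$, these numbers are nonnegative, and positive at the loads. Consider the convex relaxation of (1), over $V>0$, that retains only the $N$ constraints

$$(GV)_i+\ell_i/V_i\le0\ \ (i\text{ not a hub}),\qquad V_i-1\le0\ \ (i\text{ a load}). \tag{3}$$

The voltage profile used to define $T\xi$ makes all of them tight. Their Jacobian $J$ is nonsingular. Indeed, a kernel vector vanishes at the loads and injects no current outside the hubs, so its hub entries solve the homogeneous form of (2). Hence $2GV+J^Ty=0$ determines multipliers $y=(\eta,\nu)$ that depend continuously on the data.

When all entries of $\xi$ equal $d$, substitution gives

$$\eta_i=2(1+d-V_i),\qquad \nu_i=\eta_i\ell_i.$$

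These values are positive by the maximum principle.

Define $\Theta$ by requiring that $d/2<\xi_c<3d/2$ for all $c$, and that each multiplier lie strictly between half and twice the above value for the same $(S_A,S_B)$. On $\Theta$, the profile solves the convex relaxation, and the omitted constraints of (1) are slack. Since $y>0$, every optimal solution makes (3) tight, which determines it. Regularity follows because $J$ is square and nonsingular. ■

## IV. Lower Bound Characterization

A *cut* partitions the buses into *sides* $A$ and $B$, so that each side contains the loads and both ends of the variable lines of the corresponding area. The update maps of side $A$ then depend on $\theta$ only through $a$, and those of side $B$ only through $b$.

Call each packet that crosses the cut a *channel*. We also count the voltage estimate of each hub as a scalar *output channel*, which leaves that hub's side and is read by nobody. Let $\mathcal C_A$ and $\mathcal C_B$ be the sets of channels leaving the two sides. Let $k_c$ be the dimension of channel $c$, and put

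$$k=\max_c k_c,\qquad K=\sum_c k_c.$$

Let $Z(\theta)\in\mathbb R^K$ collect the equilibrium values of the channels, and let $\pi:\mathbb R^K\to\mathbb R^{2r}$ select the outputs. Where the equilibrium map is $C^1$, define

$$U_A=\operatorname{im}\partial_bZ,\qquad U_B=\operatorname{im}\partial_aZ.$$

Thus $U_A$ consists of the variations of the equilibrium that leave the data of side $A$ unchanged. Differentiating (2) gives

$$T(S_A)\pi U_A=0,\qquad T(S_B)\pi U_B=0,\qquad \pi(U_A+U_B)=\mathbb R^{2r}. \tag{4}$$

*Definition 3:* A quadratic form $u^TDu$ on $\mathbb R^K$ is *sparse* if it is a sum of forms in the individual blocks $u_c$ and at most $K$ terms $\pm(f^Tu_c-f'^Tu_{c'})^2$. It is a *separator* at $\theta$ if it is nonnegative on $U_A$, nonpositive on $U_B$, and every $u\in U_A\cup U_B$ with $u^TDu=0$ satisfies $Du=0$ and $\pi u=0$.

The sparse forms are covered by finitely many polynomial families, each with $p\le K(k+1)/2+2kK$ real parameters. In particular,

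$$K+p\le 4kK. \tag{5}$$

*Lemma 2:* Suppose the equilibrium map is $C^1$ near $\theta$. If the algorithm is robust at $\theta$, then a sparse separator exists at $\theta$.

*Lemma 3:* The same conclusion holds if the algorithm is linearly stable at $\theta$.

These lemmas are proved in the Appendix. We next show that sparse separators cannot exist everywhere. We use the following standard facts on semialgebraic sets and maps [15]: selections exist, sets have finite smooth stratifications, maps are $C^1$ outside a set of lower dimension, and $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$ for nonempty $\Sigma$.

*Lemma 4:* If $8kK<r(r+1)$, there is a nonempty open subset of $\Theta$ on which the equilibrium map is $C^1$ and no sparse separator exists.

*Proof:* *Step 1: A separator yields a form on $\mathbb R^{2r}$.* Let $D$ be a separator and let $\mathcal T=U_A+U_B$. For $z=u+u'$ with $u\in U_A$ and $u'\in U_B$, we have

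$$z^TD(u'-u)=u'^TDu'-u^TDu\le0, \tag{6}$$

and equality implies $Dz=0$ and $\pi z=0$. Hence $\pi$ vanishes on the radical of $D|_{\mathcal T}$.

For each $\varphi\in\mathbb R^{2r}$, there is therefore $z_\varphi\in\mathcal T$ with $z_\varphi^TDz=\varphi^T\pi z$ for all $z\in\mathcal T$. The quadratic form $\Xi(\varphi)=z_\varphi^TDz_\varphi$ depends only on $\mathcal T$ and $D$.

Suppose $\varphi\ne0$ annihilates $\pi U_A$, and write $z_\varphi=u+u'$. Then $z_\varphi^TDu=0$, so $\Xi(\varphi)$ equals the expression in (6). Equality there would give $\varphi^T\pi\mathcal T=0$, contrary to (4). Arguing likewise for $U_B$, we obtain

$$\Xi(T(S_A)^Tv)<0<\Xi(T(S_B)^Tv)\qquad\text{for all }v\ne0. \tag{7}$$

*Step 2: The form is determined by few parameters.* Outside a nowhere dense set, $\Theta$ splits into finitely many open semialgebraic pieces, on each of which the equilibrium map is $C^1$ and $Z$ is a submersion into a submanifold of $\mathbb R^K$. To see this, split by the rank of $dZ$ and stratify the images. Strata of dimension below the rank have nowhere dense preimages.

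On each piece, $\mathcal T$ is the tangent space of the submanifold at $Z$. So, for a fixed piece and a fixed family of sparse forms, $\Xi$ is determined by $Z$ and the parameter vector $\omega\in\mathbb R^p$ of $D$.

*Step 3: A continuous family of instances.* Suppose the lemma fails. The instances in these pieces that have a sparse separator then form a dense semialgebraic subset of $\Theta$. Its projection contains almost every admissible pair $(S_A,S_B)$. By Fubini's Theorem, we can fix $P$ with $I\prec P\prec2I$ such that the projection contains

$$(S_A,S_B)=(S+\varepsilon P,\;S-\varepsilon P)$$

for almost all $(S,\varepsilon)$ with $S\in\frac12\mathcal S$ and $\varepsilon>0$ small.

For these $(S,\varepsilon)$, select semialgebraically an instance, its piece, a family of sparse forms and a separator in that family. Let $n=r(r+1)/2$. Outside a semialgebraic set $\Sigma\subset\{\varepsilon>0\}$ of dimension at most $n$, the selection is defined, $(Z,\omega)$ is continuous, and the discrete choices are locally constant.

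The set $\overline\Sigma\cap\{\varepsilon=0\}$ has dimension below $n$. Hence there is a closed operator-norm ball $\mathcal Q\subset\frac12\mathcal S$, of some radius $\rho>0$, such that $\mathcal Q\times\{\varepsilon\}$ avoids $\Sigma$ for all small $\varepsilon$. Fix such an $\varepsilon<\rho/2$.

*Step 4: The topological obstruction.* The boundary of $\mathcal Q$ is a centrally symmetric sphere of dimension $n-1$. By (5), the map $(Z,\omega)$ has at most $n-1$ components. The Borsuk–Ulam Theorem gives antipodal points $S,S'$ with the same $(Z,\omega)$, and hence the same $\Xi$.

Since $\|S'-S\|=2\rho$, there are $v\ne0$ and a real $t$ with

$$(S'-S)v=tPv,\qquad |t|\ge\rho>2\varepsilon.$$

Consider the polynomial $q(s)=\Xi(T(S+sP)^Tv)$, which has degree at most two. Applying (7) at $S$ and at $S'$ gives

$$q(-\varepsilon)>0>q(\varepsilon),\qquad q(t-\varepsilon)>0>q(t+\varepsilon).$$

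Thus $q$ changes sign three times, which is impossible. ■

Lemmas 2–4 together give the main result.

***Theorem 1:*** *Consider a two-area network, a cut, and a local algorithm for the family $\Theta$. If*

$$8kK<r(r+1),$$

*then there is a nonempty open subset of $\Theta$ at every instance of which the algorithm is neither robust nor linearly stable.*

*Corollary 1:* On the network of Example 1, the conclusion of Theorem 1 holds whenever $\kappa\le\sqrt N/20$. If each entry travels in its own packet, it holds whenever $\kappa\le N/384$.

*Proof:* Put the hubs on side $A$. Then $2r$ lines cross the cut, so $K\le4r\kappa+2r\le6r\kappa$. Theorem 1 applies if $48k\kappa\le r=N/8$. Use $k\le\kappa$ in the first case and $k=1$ in the second. ■

We now turn to general planar topologies. We allow lines and buses to be out of service, so that the electrical network is a connected subgraph of a given graph $\Gamma$. All of $\Gamma$ remains available for computation and communication.

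***Theorem 2:*** *There is an absolute constant $c>0$ with the following property. Every planar graph $\Gamma$ of treewidth $w$ and maximum degree $\Delta$ with $c\sqrt{w/\Delta}\ge1$ contains a two-area network for which the conclusion of Theorem 1 holds for every local algorithm on $\Gamma$ of width $\kappa\le c\sqrt{w/\Delta}$.*

The proof is in the Appendix. For a square grid with $N$ buses, the bound has order $N^{1/4}$.

*Remark 1:* Lemmas 2–4 use the OPF only through (2), and they treat each side as a single processor. Theorem 1 therefore applies to any two-party problem class that contains these linear systems, such as linear equations, least squares and linear programming.

## V. Local Algorithms

In this section, we show that the barrier disappears without delays or without meshes. First, write the constraints (3) as $h(V)\le0$ and apply the classical iteration of [16].

*Algorithm 1:* Update simultaneously

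$$V\leftarrow V-s\,(2GV+J(V)^Ty),\qquad y\leftarrow\max\{0,\;y+s\,h(V)\}.$$

Bus $i$ sends only $V_i$ and $\eta_i$, so the width is two.

*Theorem 3:* For each two-area network, there is a stepsize $s>0$ for which the synchronous Jacobian of Algorithm 1 has spectral radius below one at every instance of $\Theta$.

*Proof:* Let $H$ be the Hessian of the Lagrangian. It is $2G$ plus a diagonal matrix with entries $2\eta_i\ell_i$ at the loads. On $\Theta$, both $H$ and $J$ are bounded, and $H$ is uniformly positive definite.

Each eigenvalue of the Jacobian has the form $1-s\zeta$, where

$$Hv+J^Tv'=\zeta v,\qquad -Jv=\zeta v',\qquad \|v\|=1.$$

Thus $\zeta^2-h_0\zeta+j_0=0$, with $h_0=v^*Hv$ and $j_0=\|Jv\|^2>0$. If $\zeta$ is real, it lies in $(0,h_0)$. Otherwise, $|1-s\zeta|^2=1-sh_0+s^2j_0$. In both cases $|1-s\zeta|<1$ for a uniformly small $s$. ■

Next, consider (1) on a radial network, and choose a root. Let $z_i\in\mathbb R^5$ consist of $V_i$, the three multipliers of bus $i$, and the multiplier of the line to its parent (set to zero at the root). Write the optimality conditions as five equations $\Psi_i=0$ per bus, expressing complementarity as $\min\{\text{multiplier},\text{slack}\}=0$.

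Each $\Psi_i$ involves only bus $i$ and its neighbors. At a regular instance, $\Psi$ is smooth near the solution $z^*$ and has a nonsingular Jacobian. We combine Newton's method with elimination on the tree.

*Algorithm 2:* Bus $i$ sends each neighbor $j$ one packet, containing its estimate $z_i$ and a five-dimensional affine subspace $L_{ij}\subset\mathbb R^{10}$. It updates as follows.

1) Linearize $\Psi_i=0$ at the available estimates, in unknowns $\hat z$.
2) Let $L_{ij}$ be the set of pairs $(\hat z_i,\hat z_j)$ that extend to a solution of this equation with $(\hat z_l,\hat z_i)\in L_{li}$ for all neighbors $l\ne j$.
3) Impose the subspaces of all neighbors, and take the resulting $\hat z_i$ as the new estimate.

If a step is degenerate, the old value is kept. A subspace is encoded by its point nearest the origin and its orthogonal projector, and is decoded using the five leading eigenvectors. The width is $5+10+55=70$.

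*Theorem 4:* At every regular instance on a radial network, Algorithm 2 is robust, linearly stable, and locally convergent under total asynchronism.

*Proof:* Linearize at $z^*$. The equations of the subtree on the $i$ side of line $(i,j)$ are independent, and they have five more unknowns than equations. A homogeneous solution that vanishes at $i$ and $j$ extends by zero to a kernel vector of the full Jacobian, so it is zero. Hence each exact $L_{ij}$ has dimension five, each local system has full row rank, and its solutions project injectively on $(\hat z_i,\hat z_j)$. The system in Step 3 is nonsingular. All updates are therefore smooth near the equilibrium.

Let $e$ be the largest error in the estimates read, $o_{ij}$ the distance from $(z_i^*,z_j^*)$ to $L_{ij}$, and $m_{ij}$ the error in the encoding of $L_{ij}$. The point $z^*$ satisfies the linearized equations up to $O(e^2)$. So the updated errors obey

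$$o_{ij}^+=O\big(\max_{l\ne j}o_{li}+e^2\big),\qquad e_i^+=O\big(\max_l o_{li}+e^2\big),\qquad m_{ij}^+=O\big(\max_{l\ne j}m_{li}+e\big).$$

On a tree, the first-order dependencies in these bounds are acyclic. With suitable weights, each updated error near the equilibrium is thus at most half the weighted maximum of the errors read. Perturbations of size $\delta$ add $O(\delta)$. All three claims follow. ■

### A. Further Discussions

With each side regarded as one processor, the order $kK\asymp r^2$ is attained at both extremes. For $k=1$, side $B$ can send its $O(r^2)$ data and receive $\xi$. For $k=2r$, the sides can exchange all of $\xi$ in one packet and project it on their affine subspaces in (2). This is robust because the product of the two projections is a contraction. We do not know whether the exponent in $\sqrt N$ is optimal.

The hard instances are regular and lie in an arbitrarily narrow voltage band, but we give no bound on their condition numbers. The theorems do not cover approximate equilibria, time-varying stepsizes, or synchronizers with running counters [17]. Nor do they exclude algorithms that converge while meeting neither condition of Definition 2.

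## VI. Conclusions

We studied time-invariant local algorithms with exact semialgebraic equilibria for the resistive network OPF. On radial networks, constant-size messages give robustness and linear stability under arbitrary delays at every regular instance. On mesh networks, either property can require messages whose size grows polynomially with the network, and on planar networks of bounded degree with outages, it must grow with the treewidth. An exact relaxation and a unique optimum therefore do not ensure a delay-tolerant algorithm of this kind with short messages. It remains open to determine the optimal exponent, and to obtain finite-precision bounds for well-conditioned instances.

## VII. Appendix

In the schedules below, all buses of a side update together, and only the channels are delayed.

### A. Proof of Lemma 2

*Step 1: Reachable deviations.* Let $\mathbb B$ denote a closed Euclidean unit ball. Put $Y_c^0=\{0\}$. For $c\in\mathcal C_A$, define

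$$Y_c^{t+1}=\{u_c:\ u\in U_A,\ \ u_{c'}\in Y_{c'}^t+\mathbb B\ \text{ for all }c'\in\mathcal C_B\},$$

and symmetrically for $c\in\mathcal C_B$. These sets are convex, symmetric and increasing in $t$.

Take any finite sequence of targets $z\in Y_c^t$ on channels leaving one side. We claim that, for small $\delta$, some finite run with errors at most $2\delta$ produces the packets $Z_c(\theta)+\delta z+o(\delta)$ in order, and starts and ends at the equilibrium. This is trivial for $t=0$.

For the induction step, let $z=u_c\in Y_c^{t+1}$, where $u=\partial_bZ\,\dot b$ is as in the definition. Let $x_A^*$ be the equilibrium state of side $A$. Choose a positive integer $m\ge\|\partial_bx_A^*\,\dot b\|$, and put $b_j=b+j\delta\dot b/m$ for $0\le j\le m$.

By convexity, $(j/m)u_{c'}\in Y_{c'}^t+\mathbb B$. The induction hypothesis therefore lets side $B$ first produce packets within $\delta+o(\delta)$ of $Z_{c'}(a,b_j)$, for all targets and in the order needed below.

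Now suppose side $A$ is in state $x_A^*(a,b_j)$. It reads these packets, and errors of size at most $2\delta$ turn them into exactly $Z_{c'}(a,b_j)$. Its update maps do not depend on $b$, so the update returns $x_A^*(a,b_j)$. A further error of size at most $2\delta$ moves the state to $x_A^*(a,b_{j\pm1})$. We walk from $j=0$ to $j=m$, where the target is produced, and back. Repeating this for each target proves the claim. Packets are never read out of order in this run.

Every finite run extends to a schedule. Letting $\delta\to0$, robustness gives $Y_c^t\subset[-2C,2C]$ for all output channels and all $t$.

*Step 2: No matching ellipsoids.* Let $Y_c$ be the closure of $\bigcup_t(Y_c^t+\mathbb B)$. Being closed, convex and symmetric, it is the sum of a subspace $N_c$ and a compact subset of $N_c^\perp$. Let $\Pi$ be the block-diagonal orthogonal projection onto $\bigoplus_cN_c^\perp$. Since $N_c=0$ on output channels, $\pi\Pi=\pi$.

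We claim that there are no matrices $X,X'\succeq0$, not both zero, such that

$$\operatorname{im}X\subset\Pi U_A,\qquad \operatorname{im}X'\subset\Pi U_B,\qquad X_{cc}=X'_{cc}\ \text{ for all }c. \tag{8}$$

Suppose otherwise. The ellipsoids $X^{1/2}\mathbb B$ and $X'^{1/2}\mathbb B$ then have the same projection $\mathcal E_c\subset N_c^\perp$ on each block. Let $\sigma^*\in(0,\infty)$ be the largest number with $\sigma^*\mathcal E_c\subset Y_c$ for all $c$.

Take $0<\sigma<\sigma^*$, $c\in\mathcal C_A$ and $z\in\sigma\mathcal E_c$. Choose $u\in U_A$ with $\Pi u\in\sigma X^{1/2}\mathbb B$ and $(\Pi u)_c=z$. Each $u_{c'}$ lies in $\sigma\mathcal E_{c'}+N_{c'}$, hence in the interior of $Y_{c'}$, and hence in some $Y_{c'}^t+\mathbb B$. Therefore $u_c$ lies in some $Y_c^{t+1}$, and so $z+\mathbb B\subset Y_c$.

The same argument with $X'$ applies to $\mathcal C_B$. Thus $\sigma\mathcal E_c+\mathbb B\subset Y_c$ for all $c$ and all $\sigma<\sigma^*$, contradicting the maximality of $\sigma^*$.

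*Step 3: Separation.* The positive semidefinite pairs that satisfy the image conditions in (8) and $\operatorname{tr}X+\operatorname{tr}X'=1$ form a compact convex set. Its image under $(X,X')\mapsto(X_{cc}-X'_{cc})_c$ misses the origin. Strict separation gives a symmetric block-diagonal $D_0$ that is positive definite on $\Pi U_A$ and negative definite on $\Pi U_B$. Then $D=\Pi D_0\Pi$ is a sparse separator. ■

### B. Proof of Lemma 3

Write the linearized update of side $A$ as $x_A^+=\Phi_Ax_A+Q_Au_B$, with outgoing channels $u_A=C_Ax_A$. Use the same notation for side $B$.

*Step 1: Each side is stable by itself.* Put

$$\chi(z,\lambda)=\det\begin{pmatrix}zI-\Phi_A&-\lambda Q_AC_B\\-Q_BC_A&zI-\Phi_B\end{pmatrix}.$$

All roots of $\chi(\cdot,1)$ lie in the open unit disc. Suppose that $\chi(\cdot,0)$ has a root outside it. By continuity, $\chi(z_0,\lambda_0)=0$ for some $|z_0|=1$ and $|\lambda_0|<1$. Note that $\chi(z_0,\cdot)\not\equiv0$. We may assume $\lambda_0\ne0$, by moving $z_0$ slightly along the circle if necessary, because $\chi(\cdot,0)$ has finitely many roots.

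Choose integers $m\to\infty$ with $z_0^m\to1$, and put $z=z_0e^{\zeta/m}$. Then $\chi(z,z^{-m})\to\chi(z_0,e^{-\zeta})$ locally uniformly in $\zeta$. The limit has a zero with positive real part. By Hurwitz's Theorem, $\chi(z,z^{-m})$ has a zero with $|z|>1$ for some $m$. A constant delay $m$ from $B$ to $A$ then gives exponential growth, a contradiction.

Hence $\Phi_A$ and $\Phi_B$ have spectral radius below one. Define

$$M=\begin{pmatrix}0&C_A(I-\Phi_A)^{-1}Q_A\\C_B(I-\Phi_B)^{-1}Q_B&0\end{pmatrix},$$

with blocks $M_{cc'}$. Since $\chi(1,1)\ne0$, the matrix $I-M$ is nonsingular. Differentiating the equilibrium equations gives

$$U_A\subset\mathcal U_A:=\{u:\ u_c=(Mu)_c\text{ for all }c\in\mathcal C_A\},$$

and likewise $U_B\subset\mathcal U_B$.

*Step 2: Norms.* We show that for every $\gamma\in(0,1)$ there are norms on the blocks such that

$$\gamma\sum_{c'}\|M_{cc'}^Tf\|_{c'}\le\|f\|_c\qquad\text{for all }c,f. \tag{9}$$

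Keep a list of $L$ past packets for each channel. In one *round*, fill each slot of a new list as follows. Let the sending side update $m$ times while it reads fixed entries of the old lists, and record the packet it then produces. As $m\to\infty$, the influence of the earlier states vanishes. In this limit, the new list of channel $c$ can be any $L$ points of the Minkowski sum $\sum_{c'}M_{cc'}(\text{old list of }c')$.

The limiting rounds form a finite set of linear maps on the lists. No product of them has spectral radius above one, since a large finite $m$ would then give an unstable periodic schedule with bounded delays. By the Berger–Wang Theorem [18], the norms of their products grow subexponentially with the length.

For a finite set $Y$, call $\max_{y,y'\in Y}f^T(y-y')$ its *extent* in direction $f$. Extents add under Minkowski sums. For $L$ large in terms of $k$ and $\gamma$, every finite $Y\subset\mathbb R^k$ has a subset of at most $L$ points that retains a fraction $\gamma$ of every extent (cf. [19]). Indeed, John's Theorem lets us place $\operatorname{conv}Y$ between balls of radii $1$ and $k$ in its affine hull. It then suffices to keep one point of $Y$ from each occupied cell of a grid of cell diameter $1-\gamma$.

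Define

$$n_0(c,f)=\|f\|_\infty,\qquad n_{t+1}(c,f)=\sum_{c'}n_t(c',M_{cc'}^Tf).$$

Start with lists that contain $0$ and the coordinate vectors. After $t$ rounds, we can achieve extents of at least $\gamma^tn_t(c,f)$. Since $\gamma<1$ is arbitrary, $n_t$ grows subexponentially. The norms $\|f\|_c=\sum_t\gamma^tn_t(c,f)$ are therefore finite, and they satisfy (9).

*Step 3: Reduction to the irreducible case.* We prove the following by induction on $K$. If a matrix $M$ of this bipartite form satisfies (9) for all $\gamma<1$, and $I-M$ is nonsingular, then some sparse form is positive definite on $\mathcal U_A$ and negative definite on $\mathcal U_B$. Such a form is a separator.

Call a family of subspaces $\mathcal F_c\subset\mathbb R^{k_c}$ *invariant* if $M_{cc'}^T\mathcal F_c\subset\mathcal F_{c'}$ for all $c,c'$. Suppose there is a nonzero proper invariant family. A change of basis within each block gives coordinates $u=(u^1,u^2)$ with

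$$Mu=(M^1u^1,\ M^{21}u^1+M^2u^2).$$

Both $M^1$ and $M^2$ inherit the hypotheses, using restricted and quotient norms. Let $D^1,D^2$ be their forms.

On $\mathcal U_A$, the form $D^1(u^1)$ is nonnegative and vanishes only when $u^1=0$. On that subspace, $D^2(u^2)$ is positive definite. Hence $sD^1(u^1)+D^2(u^2)$ is positive definite on $\mathcal U_A$ for large $s$. It is likewise negative definite on $\mathcal U_B$, and it is sparse.

*Step 4: The irreducible case.* Normalize the norms in (9) so that their largest value on Euclidean unit vectors is one, and take a subsequential limit as $\gamma\to1$. The null spaces of the limiting seminorms form a proper invariant family, so they are zero. Thus (9) holds with $\gamma=1$. Extremal norms of this type appear in [20].

On the compact set of pairs $x=(c,f)$ with $\|f\|_c=1$, define a Markov kernel $\mathcal P$. It moves to $x'=(c',M_{cc'}^Tf/\|M_{cc'}^Tf\|_{c'})$ with probability $\|M_{cc'}^Tf\|_{c'}$, and is killed with the remaining probability. It maps continuous functions to continuous functions.

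Take any probability measure $\mu_0$, normalize $\sum_t\gamma^t\mu_0\mathcal P^t$, and pass to a weak limit as $\gamma\to1$. This gives a probability measure $\mu$ with $\mu\mathcal P\le\mu$. Its support is closed under transitions. The vectors $f$ in the support thus span a nonzero invariant family, so they span every block.

Put $l_x(u)=f^Tu_c$, and $l_{x'}=0$ after killing. Then $\mathbb E\,l_{x'}(u)=f^T(Mu)_c$. Define

$$q_A(u)=\int_{c\in\mathcal C_A}l_x(u)^2\,d\mu,\qquad E_A(u)=\int_{c\in\mathcal C_A}\mathbb E\big(l_{x'}(u)-l_x(u)\big)^2\,d\mu,$$

and similarly $q_B,E_B$. On $\mathcal U_A$, we have $\mathbb E\,l_{x'}=l_x$ for $c\in\mathcal C_A$. Since transitions alternate between the sides and $\mu\mathcal P\le\mu$,

$$E_A\le q_B-q_A\ \text{ on }\mathcal U_A,\qquad E_B\le q_A-q_B\ \text{ on }\mathcal U_B. \tag{10}$$

Consider the functionals $l_{x'}-l_x$, where $x\in\operatorname{supp}\mu$ and $x'$ is a possible successor, including killing. If they all vanish at $u$, then $Mu=u$, so $u=0$. Choose $K$ of them that form a basis. Let $E_A'$ and $E_B'$ be the sums of their squares, grouped by the side of $x$. Then $E_A'+E_B'$ is positive definite.

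The integrand of $E_A$ is continuous in $x$, so $E_A(u)=0$ implies $E_A'(u)=0$, and likewise for $B$. Hence $2\epsilon E_A'\le E_A$ and $2\epsilon E_B'\le E_B$ for some $\epsilon>0$. By (10), the sparse form

$$q_B-q_A+\epsilon(E_B'-E_A')$$

is at least $\epsilon(E_A'+E_B')$ on $\mathcal U_A$ and at most $-\epsilon(E_A'+E_B')$ on $\mathcal U_B$. ■

### C. Proof of Theorem 2

We use three known facts.

- A planar graph with no $t\times t$ grid minor has treewidth at most $6t-5$ [23].
- Given marked vertices in a graph of treewidth $w$, one can delete at most $w+1$ vertices so that no component contains more than half the marks [24].
- Suppose a graph is drawn in a disc with its terminals on the boundary. Call it *well connected* if any two equally large sets of terminals on disjoint arcs are linked by disjoint paths that avoid the other terminals. The response matrices of such a graph, over all positive conductances, fill an open set of symmetric matrices with zero row sums [21], [22].

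Let $\Gamma_r$ be the $3r\times3r$ grid with a pendant terminal above each column. It is well connected: the required pairing is noncrossing, and terminals $i<j$ can be joined through row $j-i$. Regard its first $2r$ terminals as hubs and the others as loads. Its transfer matrix is the negative of an off-diagonal block of the response matrix, so it ranges over an open set. By Sard's Theorem, the map from conductances to transfer matrices is a submersion somewhere.

By choosing $c$ small, we may assume that $w$ is large. Put $s=\lfloor w/6000\rfloor$ and $r=\lfloor s/4\rfloor$. Then $\Gamma$ has a grid minor of side $1000s$. Mark one vertex in each branch set, and take a separating set $X$ as above, with $|X|\le w+1\le7000s$.

Divide the grid into $10^6$ squares of side $s$. Call a square *good* if at most $s/10$ of its branch sets meet $X$. At least 93% of the squares are good. In a good square, at least $0.9s$ rows and $0.9s$ columns avoid $X$. Their union lies in one component of $\Gamma-X$ and contains at least $0.81s^2$ marks.

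Since $0.93\cdot0.81>1/2$, two good squares belong to different components. By comparing both with a third good square, we may assume that they share no grid row or column.

The rows and columns that avoid $X$ give a copy of $\Gamma_r$ as a minor in each square. Prolong $3r$ rows of the first and $3r$ columns of the second until they meet in nested right angles. This joins the terminals by disjoint paths in monotone order. Since $\Gamma_r$ is mirror symmetric, we may number the terminals to match. Keep the first $2r$ paths, and place a hub at an interior bus of each.

Keep in service these paths, a spanning tree of each branch set of the two copies, and one line for each of their edges. Give the paths and trees a common large conductance. As it tends to infinity, the transfer map of each area converges in $C^1$, on compact sets, to that of $\Gamma_r$. By the Inverse Function Theorem, for a large fixed value both areas realize a common ball of positive matrices, continuously and semialgebraically. This is a two-area network.

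Let side $A$ be the component of $\Gamma-X$ that contains the first copy, and let side $B$ be the rest. This is a cut, and at most $\Delta(w+1)$ lines cross it. Hence $k\le\kappa$ and

$$K\le2\Delta(w+1)\kappa+2r\le3\Delta(w+1)\kappa.$$

Theorem 1 applies when $24\Delta(w+1)\kappa^2<r(r+1)$. Since $r\ge w/30000$ for large $w$, this holds for $\kappa\le c\sqrt{w/\Delta}$. ■
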